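# Turning points and testability in continuous instrumental variable models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks how many turning points individual response curves may have before the exclusion restriction becomes untestable. The treatment and the outcome are scalar with a joint conditional density, the instrument is nonatomic, and neither slopes nor first-stage paths are restricted. We show that the model whose response curves have at most $K$ monotone pieces is testable if and only if the first stage cannot be generated by units who each take at most $K$ treatment values. The same threshold holds for random polynomials of degree at most $K$. For a homoskedastic Gaussian first stage whose mean ranges over an interval, the model is testable exactly when this interval is longer than $(K-1)\sqrt{2\pi}$ residual standard deviations. Strictly below this length, every positive continuous conditional density with compactly supported outcome and instrument is generated exactly by such polynomials, and the sharp bounds on counterfactual probabilities are 0 and 1. For single-index first stages with a single-peaked likelihood we determine the threshold to within one turning point.

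## 1 Introduction

Whether data can refute an instrument $Z$ depends on what is assumed about the response of the outcome $Y$ to the treatment $X$. If $X$ is continuous and nothing is assumed, they cannot. This was conjectured by Pearl (1995) and is the first result of Gunsilius (2018). The argument gives each unit a different treatment at every value of the instrument, and then hides any direct effect of $Z$ in an irregular response curve. Gunsilius suggests that mild structure should restore testability. His second result, a linear program over response paths, lets the researcher impose such structure by deleting paths.

The structure that economics supplies usually concerns shape. Responses are taken to be monotone (Manski 1997), single-peaked, or polynomial of low degree, as with quadratic Engel curves (Banks, Blundell & Lewbel 1997). Each of these assumptions limits how often a path can turn. This raises a question which does not seem to have been studied: *how many turning points does it take to hide an arbitrary violation of the exclusion restriction?*

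We answer it for a nonatomic instrument and a continuously distributed scalar treatment and outcome. The answer depends only on the law of $(X,Z)$. Let $\kappa$ be the smallest number such that this law can be produced by units who each take at most $\kappa$ different treatments as $Z$ varies. Our main result is that the model with at most $K$ monotone pieces is testable if and only if $K<\kappa$. The threshold does not move if one shrinks this nonparametric class to the polynomials of degree at most $K$.

The number $\kappa$ measures the strength of the instrument, and it can be computed. Suppose $X$ given $Z$ is normal with constant variance, and its mean ranges over an interval of $\Delta$ standard deviations. Then
$$\kappa=\big\lceil 1+\Delta/\sqrt{2\pi}\,\big\rceil .$$
So unless the instrument moves the treatment by more than $\sqrt{2\pi}\approx2.51$ standard deviations, no test has power beyond its size, even if every response curve is known to be concave and at most quadratic. Strictly below the threshold, and for positive continuous densities with compactly supported $Y$ and $Z$, the model with $K$ pieces also gives only trivial bounds on counterfactual probabilities.

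Section 2 fixes the setting and discusses the literature. Section 3 derives an instrumental inequality for continuous treatments. Section 4 contains the main result and its consequence for bounds, and section 5 computes $\kappa$. Section 6 concludes. The proofs are in the appendix. Applied readers can follow the running example, whose parts end with $\triangle$, and then read Corollary 1.

## 2 Formal setting and relation to the literature

We work with the model
$$Y=h(X,V),\qquad X=g(Z,U),\qquad Z\perp\!\!\!\perp(U,V),\tag{1}$$
where $Y$ and $X$ are real, $Z$ takes values in $\mathbb R^d$, the functions $g$ and $h$ are jointly measurable, and $(U,V)$ is unrestricted. A realization $(u,v)$ is a *unit*, and $Y_x=h(x,V)$ is the potential outcome.

A function has *at most $K$ monotone pieces* if $\mathbb R$ can be partitioned into at most $K$ intervals on each of which it is weakly monotone. For $K\ge1$, let $\mathcal M_K$ be the set of laws of $(Y,X,Z)$ generated by (1) when every $h(\cdot,v)$ has this property. The pieces and their directions may differ across units. Let $\mathcal M_K^{\rm pol}\subset\mathcal M_K$ be the set obtained when every $h(\cdot,v)$ is a polynomial of degree at most $K$. We call the law $Q$ of $(X,Z)$ the *first stage*.

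**Assumption 1 (Continuous first stage).** *$P_Z$ is nonatomic, and $P_{X|Z=z}$ has a Lebesgue density $f(x|z)$.*

Let $\mathcal D(Q)$ be the set of laws with first stage $Q$ under which $(Y,X)$ has a Lebesgue density given $Z$. A model is *testable at $Q$* if some test based on finitely many i.i.d. observations has power at some $P\in\mathcal D(Q)$ that exceeds its size over the model.

Our results connect to two literatures. The first concerns testable implications of (1). Pearl (1995), Bonet (2001), and Kédagni & Mourifié (2020) derive inequalities for discrete treatments. Kaido & Ponomarev (2025) treat general shape restrictions when treatments and instruments take finitely many values. For continuous treatments, Gunsilius (2021) shows that continuity or monotonicity of the response processes yields testable implications, and Guo et al. (2024) study additive models. These results give sufficient conditions for testability, whereas we obtain a necessary and sufficient one. Polynomial responses with random coefficients appear in Florens, Heckman, Meghir & Vytlacil (2008) and Kilbertus, Kusner & Silva (2020). We prove non-testability through approximation in total variation, as do Romano (2004) and Canay, Santos & Shaikh (2013).

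The second is information theory. For finite alphabets, $\kappa$ is the number of messages needed to simulate the channel from $Z$ to $X$ with shared randomness, also called its signaling dimension (Cubitt, Leung, Matthews & Winter 2011, Frenkel & Weiner 2015, Doolittle & Chitambar 2021). The polytope in appendix A and the lower bound in Theorem 3(i) come from this literature. For the Gaussian family, the layered coupler of Wilson (2000) uses at most $2+\Delta/(2\sqrt{\ln4})$ values; see also Hegazy, Leluc, Li & Dieuleveut (2024). We replace this bound by the exact minimum.

## 3 First result: An instrumental inequality for continuous $X$

Pearl's inequality is not valid for a binned treatment, because a response curve can move within a bin. But a curve with few turning points can visit only few cells of a grid. This limits the total amount by which the inequality can fail.

For a nonnegative $n\times m$ matrix $w$, put
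$$c_K(w)=\max_{1\le|S|\le K}\ \sum_{i=1}^n\max_{a\in S}w(i,a),\qquad S\subset\{1,\dots,m\}.$$

**Proposition 1 (Turning point inequality).** *Let $J_1,\dots,J_m$ be a partition of $\mathbb R$ into intervals, let $B_1,\dots,B_r$ be disjoint intervals, and let the Borel sets $C_{il}$ have positive $P_Z$-probability. Every law in $\mathcal M_K$ satisfies*
$$\sum_{l=1}^r\sum_{i,a}w(i,a)\,P(X\in J_a,Y\in B_l\mid Z\in C_{il})\le r\,c_K(w)+(m-1)\,c_1(w).\tag{2}$$
*In particular,*
$$\sum_{a=1}^m\sum_{l=1}^r\operatorname*{ess\,sup}_z P(X\in J_a,Y\in B_l\mid Z=z)\le Kr+m-1.\tag{3}$$

Summing Pearl's inequality over the $m$ bins would give $m$ on the right of (3). The remaining $Kr-1$ is the allowance for movement within bins. The proof of our main result shows that the family (2) decides testability: under Assumption 1, if no law in $\mathcal D(Q)$ violates it, then no other test has power either.

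## 4 Main result: The threshold for testability

### 4.1 The idea: Generators with few values

Following Pearl (1995), $g$ is a *generator* of the first stage if $g(z,U)$ has law $P_{X|Z=z}$ for almost every $z$. The argument for Pearl's conjecture uses generators that are one-to-one in $z$. Under shape restrictions the opposite kind matters.

**Definition 1 ($K$-valued generator).** *A generator is $K$-valued if there are measurable $t_1,\dots,t_K$ with $g(z,u)\in\{t_1(u),\dots,t_K(u)\}$ for all $z$ and $u$. We call this set the menu of $u$. The smallest $K$ for which such a generator exists is $\kappa(Q)$, with $\kappa(Q)=\infty$ if there is none.*

The number $\kappa(Q)$ is a property of the observable law. We do not assume that the true units have finite menus.

**Running example (1).** A cash transfer $Z$ is randomized, $X$ is log expenditure, and $Y$ is the budget share of food. The concern is that the transfer affects the share directly. The researcher assumes that each household has a single-peaked Engel curve.

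Suppose the expenditure data could have come from households who each switch between two spending levels $t_1$ and $t_2$. Give such a household a steep parabola with roots $t_1$ and $t_2$. Near either root the parabola passes through every budget share. A very small change in spending then produces whatever share the data require, and the direct effect is hidden.

Conversely, suppose that the share is an almost deterministic, rapidly oscillating function of the transfer. A single-peaked curve crosses any given share at most twice, and every share occurs across the whole range of transfers. The model can therefore explain these data only if two spending levels per household suffice. $\triangle$

### 4.2 The formal result

**Theorem 1 (Threshold for testability).** *Let Assumption 1 hold and let $\mathcal M_K^{\rm pol}\subset\mathcal M\subset\mathcal M_K$. Then $\mathcal M$ is testable at $Q$ if and only if $K<\kappa(Q)$. More precisely:*

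*(i) If $\kappa(Q)\le K$, every $P\in\mathcal D(Q)$ is a limit in total variation of laws in $\mathcal M_K^{\rm pol}$. For $K=2$ the polynomials can be taken concave.*

*(ii) If $\kappa(Q)>K$, some $P\in\mathcal D(Q)$ violates (2). It can be chosen so that $Y$ has a positive continuous density on $[0,1]$ given $(X,Z)$. There are tests whose size over $\mathcal M_K$ and type II error at $P$ both vanish exponentially in the sample size.*

We add three comments. First, $\kappa(Q)=1$ if and only if $X\perp\!\!\!\perp Z$. Monotone responses therefore make every relevant instrument satisfying Assumption 1 testable, even if the direction of the response differs across units. As soon as one turning point is allowed, relevance is no longer enough.

Second, part (i) does not use that $P_Z$ is nonatomic, but part (ii) needs it. If $Z$ takes $n$ values, a polynomial of degree $n-1$ interpolates independent draws from the $n$ conditional laws. Yet $\kappa=n$ when the treatment supports are disjoint.

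Third, the polynomials in (i) are steep and the first-stage paths need not be continuous. The theorem isolates the content of shape. It does not cover fixed bounds on slopes or Hölder constants, such as Assumption 3 in Gunsilius (2018).

### 4.3 Exact representation and bounds on causal effects

Pearl's conjecture asserts an exact representation. We obtain one for regular densities when the generator leaves some slack.

**Assumption 2 (Regular density).** *The support $\mathcal Z$ of $P_Z$ is compact, $(Y,X)$ lies in $[0,1]\times I$ for an open interval $I$, and the density $p(y,x|z)$ is positive and continuous on $[0,1]\times I\times\mathcal Z$.*

The interval $I$ may be all of $\mathbb R$. We say that a generator *has non-responders* if $g(\cdot,u)$ is constant on some event $N$, and the measure $P(U\in N,\,g(z,U)\in dx)$ has a positive continuous density on $I$.

**Theorem 2 (Pearl's conjecture with polynomial responses).** *Let $P$ satisfy Assumption 2, and let its first stage have a $K$-valued generator with non-responders. Then:*

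*(i) $P\in\mathcal M_K^{\rm pol}$. For $K=2$ the polynomials can be taken concave.*

*(ii) For all $x_0\in I$ and $y^*\in\mathbb R$, the identified set of $P(Y_{x_0}\le y^*)$ under polynomial responses of degree at most $K$ contains $(0,1)$.*

*(iii) For distinct $x_0,x_1\in I$, the identified set of $P(Y_{x_1}\le y^*)-P(Y_{x_0}\le y^*)$ under degree at most $K+1$ contains $(-1,1)$.*

If all potential outcomes must lie in $[0,1]$, one can truncate the polynomials at 0 and 1. This preserves the observable law and adds no monotone pieces. The conclusions then hold for continuous curves with $K$, respectively $K+1$, pieces and $y^*\in(0,1)$.

## 5 Computing the threshold

Define the observable quantity
$$M=\int\operatorname*{ess\,sup}_z f(x|z)\,dx .$$
It equals 1 for an irrelevant instrument and can be read as the effective number of distinguishable instrument values.

**Theorem 3 (The size of menus).** *Let $P_{X|Z=z}$ have a density $f(x|z)$.*

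*(i) $\kappa(Q)\ge M$.*

*(ii) Suppose $f(x|z)=f_0(x|\theta(z))$ for a real index $\theta$, and $t\mapsto f_0(x|t)$ is quasi-concave for every $x$. Then $\kappa(Q)\le\lceil M\rceil+1$.*

*(iii) Suppose $P_{X|Z=z}=N(\theta(z),\sigma^2)$ and the support of $\theta(Z)$ is an interval of length $\sigma\Delta$. Then $M=1+\Delta/\sqrt{2\pi}$ and $\kappa(Q)=\lceil M\rceil$. If $M<K$, there is a $K$-valued generator with non-responders.*

Part (ii) covers one-parameter exponential families and location families with unimodal errors. Its additional 1 cannot be removed, as the erasure channel in Doolittle & Chitambar (2021) shows. Let $Z$ be uniform on $[0,3)$, and let $X$ be uniform on $[\lfloor Z\rfloor,\lfloor Z\rfloor+1)$ or on $[3,4]$ with probability $1/2$ each. Then $M=2$. A menu of size two must contain a point of $[3,4]$, so it has at most one point in $[0,3)$, whereas $3/2$ points are needed there on average. Hence $\kappa=3$.

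Theorems 1–3 together give the following.

**Corollary 1 (Gaussian first stage).** *In the setting of Theorem 3(iii), let $P_Z$ be nonatomic. Then each of $\mathcal M_K$ and $\mathcal M_K^{\rm pol}$ is testable at $Q$ if and only if*
$$\Delta>(K-1)\sqrt{2\pi}.$$
*In that case some law in $\mathcal D(Q)$ already violates (3). If $\Delta<(K-1)\sqrt{2\pi}$, the conclusions of Theorem 2 hold for every $P\in\mathcal D(Q)$ satisfying Assumption 2.*

**Running example (2).** Let the transfer be uniformly distributed and the first stage linear with independent normal errors. Its $R^2$ is $\Delta^2/(12+\Delta^2)$. With monotone Engel curves the exclusion restriction is testable whenever $R^2>0$. With single-peaked or quadratic curves it is testable if and only if $R^2>\pi/(6+\pi)\approx0.34$. With cubic curves the requirement is $R^2>2\pi/(3+2\pi)\approx0.68$. A larger sample does not lower these numbers. $\triangle$

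## 6 Conclusion

For a nonatomic instrument and continuous scalar treatment and outcome, a limit of $K$ monotone pieces makes the exclusion restriction testable exactly when the first stage forces some units to take more than $K$ treatment values. Irregular response curves are thus not essential to Pearl's conjecture. For Gaussian first stages of moderate strength, parabolas suffice.

Under the conditions of Theorem 2, informative bounds on counterfactual probabilities must come from further assumptions, for instance on slopes, signs, or first-stage paths. We have not characterized the bounds above the threshold, and we have not treated discrete outcomes or vector treatments.

## References

Banks, J., Blundell, R. & Lewbel, A. (1997), 'Quadratic Engel curves and consumer demand', *Review of Economics and Statistics* **79**(4), 527–539.

Bonet, B. (2001), 'Instrumentality tests revisited', *Uncertainty in Artificial Intelligence* **17**. arXiv:1301.2258.

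Canay, I. A., Santos, A. & Shaikh, A. M. (2013), 'On the testability of identification in some nonparametric models with endogeneity', *Econometrica* **81**(6), 2535–2559.

Cubitt, T. S., Leung, D., Matthews, W. & Winter, A. (2011), 'Zero-error channel capacity and simulation assisted by non-local correlations', *IEEE Transactions on Information Theory* **57**(8), 5509–5523.

Doolittle, B. & Chitambar, E. (2021), 'Certifying the classical simulation cost of a quantum channel', arXiv:2102.12543.

Florens, J.-P., Heckman, J. J., Meghir, C. & Vytlacil, E. (2008), 'Identification of treatment effects using control functions in models with continuous, endogenous treatment and heterogeneous effects', *Econometrica* **76**(5), 1191–1206.

Frenkel, P. E. & Weiner, M. (2015), 'Classical information storage in an $n$-level quantum system', *Communications in Mathematical Physics* **340**, 563–574.

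Gunsilius, F. F. (2018), 'Testability and bounds in continuous instrumental variable models', Job market paper, Brown University.

Gunsilius, F. F. (2021), 'Nontestability of instrument validity under continuous treatments', *Biometrika* **108**(4), 989–995. arXiv:1806.09517.

Guo, X. et al. (2024), 'Testability of instrumental variables in additive nonlinear, non-constant effects models', arXiv:2411.12184.

Hegazy, M., Leluc, R., Li, C. T. & Dieuleveut, A. (2024), 'Compression with exact error distribution for federated learning', *AISTATS*. arXiv:2310.20682.

Kaido, H. & Ponomarev, K. (2025), 'Testing exclusion and shape restrictions in potential outcomes models', arXiv:2512.20851.

Kédagni, D. & Mourifié, I. (2020), 'Generalized instrumental inequalities: testing the instrumental variable independence assumption', *Biometrika* **107**(3), 661–675.

Kilbertus, N., Kusner, M. J. & Silva, R. (2020), 'A class of algorithms for general instrumental variable models', *Advances in Neural Information Processing Systems* **33**.

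Manski, C. F. (1997), 'Monotone treatment response', *Econometrica* **65**(6), 1311–1334.

Pearl, J. (1995), 'On the testability of causal models with latent and instrumental variables', *Uncertainty in Artificial Intelligence* **11**, 435–443.

Romano, J. P. (2004), 'On non-parametric testing, the uniform behaviour of the $t$-test, and related problems', *Scandinavian Journal of Statistics* **31**(4), 567–584.

Walker, A. J. (1977), 'An efficient method for generating discrete random variables with general distributions', *ACM Transactions on Mathematical Software* **3**(3), 253–256.

Wilson, D. B. (2000), 'Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)', arXiv:math/9912225.

## A Notation

We write $t_+=\max(t,0)$ and $t_-=(-t)_+$. The standard normal density is $\varphi$.

We have $\kappa(Q)\le K$ if and only if $(X,Z)\sim Q$ can be coupled with a vector $T\perp\!\!\!\perp Z$ such that $X\in\{T_1,\dots,T_K\}$ almost surely. To obtain a generator from $T$, draw the index of $X$ from its conditional law given $(T,Z)$ with an independent uniform variable $\xi$, and set $U=(T,\xi)$.

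A *grid* consists of a partition of $\mathbb R$ into intervals $J_1,\dots,J_m$ and a finite partition of $\mathbb R^d$ into boxes. Let $C_1,\dots,C_n$ be the boxes of positive probability. The *matrix* of the grid is $A(i,a)=P(X\in J_a\mid Z\in C_i)$.

The polytope $\Pi_K$ is the convex hull of the $n\times m$ zero-one matrices that have a single 1 in each row and at most $K$ nonzero columns. Thus $c_K(w)=\max_{A'\in\Pi_K}\langle w,A'\rangle$.

## B Proofs

### B.1 Proof of Proposition 1

Fix a unit $(u,v)$ and let $S_l=\{a:h(J_a,v)\cap B_l\ne\emptyset\}$. The points of one monotone piece that are mapped into $B_l$ form an interval. These intervals, taken over all pieces and all $l$, are disjoint. An interval that meets $j$ bins straddles $j-1$ of the $m-1$ boundaries between bins, and no boundary is straddled by two disjoint intervals. Since each $l$ has at most $K$ intervals,
$$\sum_l(|S_l|-K)_+\le m-1 .$$

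Take any $z_{il}\in C_{il}$ and put $x_{il}=g(z_{il},u)$. With an empty maximum read as zero,
$$\sum_{i,a}w(i,a)\mathbb 1\{x_{il}\in J_a,\ h(x_{il},v)\in B_l\}\le\sum_i\max_{a\in S_l}w(i,a)\le c_K(w)+(|S_l|-K)_+\,c_1(w).$$
Sum over $l$, and integrate over $(u,v)$ and over independent $z_{il}\sim P_Z(\cdot\mid C_{il})$. Because $Z\perp\!\!\!\perp(U,V)$, this gives (2). For (3), let $w$ be the identity matrix and take the supremum over the sets $C_{il}$. □

### B.2 Two lemmas

**Lemma 1 (Discretization).** *If the matrix of every grid lies in $\Pi_K$, then $\kappa(Q)\le K$.*

*Proof.* Take a sequence of grids whose mesh tends to zero on compact sets, and choose a point in each treatment bin. For the $j$th grid, draw a vertex of $\Pi_K$ with mean $A$, independently of $Z$. Let $T^j\in\mathbb R^K$ list the points of its nonzero columns, with repetitions if needed. Let $X^j$ be the point it assigns to the box containing $Z$.

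The law of $(X^j,Z)$ agrees with $Q$ on all cells of the grid, so it converges weakly to $Q$. Along a subsequence, $(T^j,X^j,Z)$ converges in law in $[-\infty,\infty]^K\times\mathbb R\times\mathbb R^d$. Independence of $T$ and $Z$ passes to the limit, and so does the closed condition $X\in\{T_1,\dots,T_K\}$. Replace infinite entries of $T$ by 0. □

For the second lemma, let $I$ be an open interval and let $\gamma,\delta:I\to(0,\infty)$ be smooth. Suppose that an antiderivative $\Gamma$ of $1/\gamma$ maps $I$ onto $\mathbb R$. Define the flow $\Phi_t(x)=\Gamma^{-1}(\Gamma(x)+t)$, which solves $\partial_t\Phi_t=\gamma(\Phi_t)$. Let $\omega(t)=(1-|t|)_+$.

**Lemma 2 (Steep polynomials).** *Let $(Y,X)$ have conditional density $p$, with $Y$ bounded and $X\in I$, and let the first stage have a $K$-valued generator. Then some law in $\mathcal M_K^{\rm pol}$ with the same $P_Z$ has conditional density*
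$$q(y,x|z)=\int_{-2}^2\big[\omega(t)+\vartheta\,\delta(\Phi_{-t}x)\big]\,p(y,\Phi_{-t}x|z)\,\frac{\gamma(\Phi_{-t}x)}{\gamma(x)}\,dt,\tag{4}$$
*where $\vartheta=\vartheta(t,y,x,z)\in[-1,1]$. A unit with menu $S$ has response curve $\lambda(S)\prod_{s\in S}(x-\Phi_\zeta s)$, where $\zeta$ is independent of $S$ with density $\omega$. Any Borel function $\lambda$ with $|\lambda(S)|$ above a threshold $\lambda_0(S)$ can be used.*

*Proof.* Delete repeated menu entries and entries outside $I$. Draw $X$ with the generator, and then draw $Y$ from its law given $(X,Z)$. This represents $S$ as a function of some $W\perp\!\!\!\perp Z$, and $(Y,X)$ as a function of $(Z,W)$. Let $\zeta\sim\omega$ be independent of $(Z,W)$, and put $\pi_\zeta(x)=\prod_{s\in S}(x-\Phi_\zeta s)$.

The roots of $\pi_\zeta$ are simple. By the implicit function theorem and compactness, for each $s\in S$ there is a smooth function $x_s(\zeta,b)$, defined for $|\zeta|\le1$ and small $|b|$, such that
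$$\pi_\zeta(x_s(\zeta,b))=b,\qquad x_s(\zeta,0)=\Phi_\zeta s .$$
As $b\to0$, the map $\zeta\mapsto\Gamma(x_s(\zeta,b))-\Gamma(s)$ converges to the identity in $C^1[-1,1]$. The density $\omega$ is continuous and vanishes at $\pm1$. Hence for small $|b|$ the image of $\zeta$ under this map has a density that is supported in $[-2,2]$ and lies uniformly within $\delta(s)$ of $\omega$.

Since $Y$ is bounded, we can choose $\lambda_0(S)$ so that this holds for $b=Y/\lambda$ and all $s\in S$ whenever $|\lambda|\ge\lambda_0(S)$. The estimates are locally uniform in the ordered tuple of distinct menu entries, so $\lambda_0$ can be taken Borel.

Set $X'=x_X(\zeta,Y/\lambda(S))$. Then $X'$ is a function of $(Z,W,\zeta)$ and $Y=\lambda(S)\pi_\zeta(X')$. So $(Y,X',Z)$ satisfies (1) with $U=V=(W,\zeta)$. Given $(Z,W)$, and hence given $(Y,X,Z)$, the variable $\Gamma(X')-\Gamma(X)$ has a density supported in $[-2,2]$ and within $\delta(X)$ of $\omega$. Formula (4) follows by a change of variables, since $\partial_x\Phi_{-t}(x)=\gamma(\Phi_{-t}x)/\gamma(x)$. □

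### B.3 Proof of Theorem 1

*Part (i).* Replacing $Y$ by an independent uniform variable when $|Y|$ is large changes $P$ arbitrarily little in total variation. So assume that $Y$ is bounded. Apply Lemma 2 with $I=\mathbb R$ and $\gamma=\delta=\varepsilon$. By (4), in $L^1(dy\,dx\,dP_Z)$,
$$\|q-p\|\le4\varepsilon+\int\omega(t)\,\|p(y,x-\varepsilon t|z)-p(y,x|z)\|\,dt .$$
The right side tends to zero with $\varepsilon$, because translation is continuous in $L^1$. For $K=2$, taking $\lambda<0$ makes the curves concave.

For a fixed sample size, rejection probabilities are continuous in total variation. The power of any test at $P$ is therefore at most its size.

*Part (ii).* By Lemma 1 some grid has a matrix $A\notin\Pi_K$. Separation gives $w$ with $\langle w,A\rangle>c_K(w)$. Adding a constant to $w$ changes both sides equally, so we may take $w\ge0$. Choose $r$ with
$$r\big(\langle w,A\rangle-c_K(w)\big)>(m-1)c_1(w).$$

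Since $P_Z$ is nonatomic, each $C_i$ splits into sets $C_{i1},\dots,C_{ir}$ of equal probability. Given $(X,Z)$ with $Z\in\bigcup_iC_{il}$, let $Y$ be uniform on $B_l=[(l-1)/r,l/r)$. The left side of (2) then equals $r\langle w,A\rangle$, so (2) fails.

This conditional density of $Y$ is a limit in $L^1(dy\,dP_Z)$ of positive continuous conditional densities: approximate it by a continuous function, bound that below by a small constant, and normalize. A close approximation still violates (2). Call the resulting law $P$.

Near $P$, the left side of (2) is a continuous function of the probabilities of finitely many events. Hence there is $\varepsilon>0$ such that every law in $\mathcal M_K$ differs from $P$ by more than $2\varepsilon$ on one of these events. Reject when all their empirical frequencies are within $\varepsilon$ of their $P$-probabilities. By Hoeffding's inequality both errors vanish exponentially, uniformly over $\mathcal M_K$. □

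### B.4 Proof of Theorem 2

We set aside a few non-responders, approximate the rest of the population by Lemma 2, and use the reserved units to absorb the error.

*Step 1: The reserve.* Let $\nu$ be the density of the non-responders. By continuity, $\nu(x)\le f(x|z)$ on $I\times\mathcal Z$. For $\varepsilon\in(0,1)$ put
$$\nu_0(x)=\varepsilon\,\nu(x)\min_{y,z}p(y|x,z),\qquad\eta=\int_I\nu_0\le\varepsilon .$$
The function $\nu_0$ is positive and continuous, with $\nu_0\le\nu$ and $\nu_0(x)\le p(y,x|z)$. So $p'=(p-\nu_0)/(1-\eta)$ is a continuous conditional density. Its first stage has a $K$-valued generator: delete each non-responder at $x$ with probability $\nu_0(x)/\nu(x)$ and renormalize.

*Step 2: Pointwise approximation.* Let $(a_j)_{j\in\mathbb Z}$ be strictly increasing and tend to the two endpoints of $I$. Put $I_j=[a_j,a_{j+1}]$ and $I_j^*=[a_{j-1},a_{j+2}]$. For any numbers $\varepsilon_j>0$ there are smooth positive $\gamma,\delta$ with $\gamma,|\gamma'|,\delta\le\varepsilon_j$ on $I_j^*$ for all $j$. One can take locally finite sums of bump functions with small coefficients.

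Let $2\varepsilon_j$ be smaller than the lengths of $I_{j-1}$, $I_j$, and $I_{j+1}$. Then $\Gamma$ increases by at least 2 on each $I_j$, so it maps $I$ onto $\mathbb R$. For $x\in I_j$ and $|t|\le2$ we have $\Phi_tx\in I_j^*$ and
$$|\Phi_tx-x|\le2\varepsilon_j,\qquad\Big|\log\frac{\gamma(\Phi_tx)}{\gamma(x)}\Big|=\Big|\int_0^t\gamma'(\Phi_sx)\,ds\Big|\le2\varepsilon_j .$$
The density $p'$ is bounded and uniformly continuous on $[0,1]\times I_j^*\times\mathcal Z$, and $\nu_0$ is bounded away from zero on $I_j$. If each $\varepsilon_j$ is small enough, Lemma 2 applied to $p'$ therefore gives a density $q$ with $|q-p'|\le\nu_0/2$.

*Step 3: Absorbing the error.* Let $p_0(y,x)=\nu_0(x)/\eta$, a density on $[0,1]\times I$, and define
$$\rho_z=1+(1-\eta)\,\frac{p'(\cdot|z)-q(\cdot|z)}{\nu_0}\in[\tfrac12,\tfrac32].$$
Then $p=(1-\eta)q+\eta\rho_zp_0$, and $\int\rho_zp_0=1$ for almost every $z$.

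A reserved unit draws two independent points $O_1,O_2$ from $p_0$. Their treatment coordinates differ almost surely, and its response curve is the line through them. At $Z=z$ it selects $O_1$ with probability $\frac12\big(1+\rho_z(O_1)-\rho_z(O_2)\big)\in[0,1]$, and $O_2$ otherwise. By symmetry the selected point has density
$$p_0(o)\,E\big[1+\rho_z(o)-\rho_z(O_2)\big]=\rho_z(o)p_0(o).$$
Mixing the two populations with weights $1-\eta$ and $\eta$ generates $P$. For $K=2$ take $\lambda<0$. This proves (i).

*Step 4: Bounds.* Since $X\ne x_0$ almost surely, we may delete $x_0$ from the menus for $p'$. Choose $b\in(0,1)$ so that, with probability at least $1-\varepsilon$, the menu has distance more than $2b$ from $x_0$. In Step 2 require also $\gamma\le b$.

For these menus $|\pi_\zeta(x_0)|\ge b^K$, and the sign of $\pi_\zeta(x_0)$ does not depend on $\zeta$. By choosing the sign and size of $\lambda(S)$ we can make $Y_{x_0}>y^*$ for all of them, or $Y_{x_0}<y^*$ for all of them. So $P(Y_{x_0}\le y^*)$ can be at most $2\varepsilon$ or at least $1-2\varepsilon$. Mixtures of representations are representations, which gives (ii).

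For (iii), delete both $x_0$ and $x_1$ from the menus. If a menu has an even number of entries between them, add an unused entry drawn uniformly from between them. Then $\pi_0(x_0)$ and $\pi_0(x_1)$ have opposite signs, and the same argument applies at both points with degree $K+1$. □

### B.5 Proof of Theorem 3(i) and (ii)

*Part (i).* Given a menu vector $T$ of length $K$, let $\Lambda=\sum_jP_{T_j}$. Then $Q\le\Lambda\otimes P_Z$. So $f(x|z)$ is almost everywhere bounded by the density of the absolutely continuous part of $\Lambda$, and $M\le\Lambda(\mathbb R)=K$.

*Part (ii).* We may assume that $Z=\theta(Z)$ is real and $k=\lceil M\rceil<\infty$. By Lemma 1 it suffices to show that $A\in\Pi_{k+1}$ for every grid.

Order the intervals $C_i$ from left to right and draw $z_i\sim P_Z(\cdot\mid C_i)$ independently. Then $A$ is the mean of the matrices $A'(i,a)=P(X\in J_a\mid Z=z_i)$. It is enough to show that $A'\in\Pi_{k+1}$ almost surely. By quasi-concavity, almost surely
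$$\sum_{i<n}\int\big(f(x|z_{i+1})-f(x|z_i)\big)_+dx=\int\max_if(x|z_i)\,dx-1\le k-1 .$$
So the total variation distances between consecutive rows of $A'$ sum to at most $k-1$. Join consecutive rows by maximal couplings to form a Markov chain. This gives a random word in $\{1,\dots,m\}^n$ whose letters have the rows of $A'$ as their laws. Its expected number of runs, meaning maximal constant blocks, is at most $k$.

We now equalize the number of runs, in the spirit of the alias method of Walker (1977). Consider the pairs $(\mu_0,\mu_1)$ of nonnegative measures on words such that

- $\mu_0+\mu_1$ has the rows of $A'$ as its marginals;
- $\mu_0$ charges only words with at most $k+1$ runs;
- $\int(\text{runs}-k)\,d\mu_1\le0$.

This set is compact and contains a pair with $\mu_0=0$. Take a pair for which the mass of $\mu_0$ is maximal.

Suppose that $\mu_1$ charges a word $\mathbf a$ with $a\ge k+2$ runs. Then it also charges a word $\mathbf b$ with $b\le k-1$ runs. For $1\le j<a$, cut both words at the end of the $j$th run of $\mathbf a$, and let $b_j$ be the number of runs in the tail of $\mathbf b$. The sequence $j+b_j$ is at most $k$ at $j=1$, is at least $a$ at $j=a-1$, and rises by at most one at each step. Hence $j+b_j=k+1$ for some $j$.

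Exchange the tails at this cut. One new word has at most $k+1$ runs. The other has at most
$$(b+1-b_j)+(a-j)=a+b-k$$
runs. Remove a small equal mass of $\mathbf a$ and $\mathbf b$ from $\mu_1$. Add that mass of the first new word to $\mu_0$, and of the second to $\mu_1$. All three conditions are preserved and $\mu_0$ grows, a contradiction.

So $\mu_0+\mu_1$ charges only words with at most $k+1$ runs, and therefore with at most $k+1$ distinct letters. Thus $A'\in\Pi_{k+1}$. □

### B.6 Proof of Theorem 3(iii)

Normalize $\sigma=1$ and take the index itself as the instrument. Put $\ell=\sqrt{2\pi}$. The envelope of the densities consists of two normal tails and a plateau of height $1/\ell$ and length $\Delta$. So $M=1+\Delta/\ell$, and $\kappa\ge\lceil M\rceil$ by part (i). For the converse we may assume $\Delta<\infty$ and $z\in[0,\Delta]$. The main task is a two-valued generator on $[0,\ell]$.

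*Step 1: Paths with one switch.* Let $\psi(t)=t_+\varphi(t)$, which has integral $1/\ell$. Take $(C,L,R)$ such that, on $[0,\ell]\times\mathbb R$, the pair $(C,L)$ has density $\psi(c-x)$ and the pair $(C,R)$ has density $\psi(x-c)$. In both cases $C$ is uniform, and $L<C<R$. We specify the coupling in Step 3. The unit takes treatment $L$ for $z<C$ and $R$ for $z\ge C$.

Put $D(x)=\int_0^\ell\psi(c-x)\,dc$ and $e=\varphi-D$. Since $\partial_z\varphi(x-z)=\psi(x-z)-\psi(z-x)$, the density of the treatment at $z$ is
$$\int_z^\ell\psi(c-x)\,dc+\int_0^z\psi(x-c)\,dc=\varphi(x-z)-e(x).\tag{5}$$
The error $e$ does not depend on $z$, and it integrates to zero. It is symmetric about $\ell/2$, with
$$e(x)=\varphi(\ell-x)\ \ \text{for }x\le0,\qquad e(x)=\varphi(x)+\varphi(\ell-x)-\varphi(0)\ \ \text{for }0\le x\le\ell .$$
Hence $\alpha=e_+\mathbb 1_{x<\ell/2}$ and $\beta=e_-\mathbb 1_{x>\ell/2}$ have the same integral $\mu>0$.

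*Step 2: Two inequalities.* For all $c\in[0.6,1]$ and all $x$,
$$2.5\,\alpha(x)\le\psi(c-x),\qquad2.5\,\beta(x)\le\psi(x-c).\tag{6}$$

To check this, write $E=\ell e$ and $\Psi(t)=\ell\psi(t)=t_+\exp(-t^2/2)$. On $[0,\ell/2]$ we have $E'(x)=\Psi(\ell-x)-\Psi(x)$. With $x=(1-s)\ell/2$, this has the sign of $\log\frac{1+s}{1-s}-\pi s$. That function is convex on $[0,1)$, vanishes at 0 with negative slope, and tends to infinity. So $E$ first rises and then falls on $[0,\ell/2]$. Moreover,
$$E(0)>0,\qquad E(0.6)=-0.0023\ldots,\qquad E(\ell/2)=2\exp(-\pi/4)-1>-0.089 .$$
Thus $\alpha$ vanishes for $x\ge0.6$. Also $\ell\beta\le0.089$, and $\beta$ vanishes outside $[\ell/2,\ell]$. Three cases remain.

- For $x\in[\ell/2,\ell]$ we have $x-c\in[0.25,2]$, where $\Psi\ge0.24>2.5\cdot0.089$. This gives the second inequality.
- For $x\le0$ we have $\varphi(\ell-x)/\varphi(c-x)\le\exp(1/2-\pi)<0.08$ and $c-x\ge0.6$. This gives the first inequality there.
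- On $[0,0.6]$ both $\Psi(x)$ and $\Psi(\ell-x)$ increase. Splitting at $0.4$ gives
$$-E'\le\max\{\Psi(0.4)-\Psi(\ell),\ \Psi(0.6)-\Psi(\ell-0.4)\}<0.3 .$$
Hence $2.5\,E(x)\le0.75\,(0.6-x)\le\Psi(0.6-x)\le\Psi(c-x)$, because $\exp(-0.18)>0.75$ and $\Psi$ increases on $[0,1]$.

*Step 3: Removing the error.* Let group 1 be a subpopulation in which $(C,L,R)$ has density
$$2.5\cdot\mathbb 1_{[0.6,1]}(c)\,\alpha(x)\beta(x')/\mu .$$
By (6), its $(C,L)$ and $(C,R)$ marginals lie below those prescribed in Step 1. Let group 1′ be its mirror image under $(C,L,R)\mapsto(\ell-C,\ell-R,\ell-L)$. The two groups use disjoint ranges of $C$. What remains of the two prescribed laws has a common $C$-marginal, and we couple the remainders independently given $C$.

All units with $L>\ell/2$ are in the remainder. Assign such a unit to group 2 with probability $\beta(L)/D(L)$, which is at most one since $D=\varphi-e$. Define group 2′ as the mirror image. These two groups are disjoint, because $C>\ell/2$ in the first and $C<\ell/2$ in the second.

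Now modify the paths.

- A unit in group 1 draws $C'$ from the density $\psi(c-R)/D(R)$ on $[0,\ell]$, and returns to $L$ for $z\ge C'$. Note that $C'>R>C$.
- A unit in group 2 replaces $L$ by an independent draw from $\alpha/\mu$.

Treat groups 1′ and 2′ symmetrically. Every path still takes at most two values.

Fix $z$, and put $H(x)=\int_0^z\psi(c-x)\,dc/D(x)$ and $\bar H=\int\beta H/\mu$. In group 1 the variable $L$ is independent of $(R,C')$, so the first modification changes the density at $z$ by $\bar H\alpha-H\beta$. The second changes it by $(1-\bar H)\alpha-(1-H)\beta$. These changes sum to $\alpha-\beta$, and together with their mirror images they sum to $e$. By (5), the density at $z$ is now exactly $\varphi(x-z)$.

*Step 4: Gluing.* The case $\Delta=0$ is trivial. If $0<\Delta\le(K-1)\ell$, split $[0,\Delta]$ into $K-1$ windows of length $\ell'\le\ell$. On each window use a translate of the path law just constructed, restricted to that window. From the second window on, condition it on starting at the value reached at the end of the previous one. All marginals remain correct. The first window uses at most two values and each later one adds at most one. Hence $\kappa\le K$.

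*Step 5: Non-responders.* Let $M<K$. If $\Delta=0$ every path can be taken constant, so let $0<\ell'<\ell$. Units with $L<0$ and $C>\max(\ell',2)$ belong to none of the four groups, and their paths are constant on $[0,\ell']$. Their treatment has a positive density on $(-\infty,0)$. So a path that enters a window at a negative value stays constant there with positive conditional probability. The glued path is therefore constant with positive probability.

Apply this construction with a standard deviation $\sigma'<1$ such that $\Delta/\sigma'<(K-1)\ell$. Then add to the whole path an independent $N(0,1-\sigma'^2)$ shift. The result is a $K$-valued generator of $Q$. The density of its constant paths is a Gaussian convolution, so it is positive and continuous. □

### B.7 Proof of Corollary 1

Only the claim about (3) does not follow directly from Theorems 1–3. Let $M>K$. By Lebesgue differentiation and Fatou's lemma, a fine enough partition satisfies $\sum_a\operatorname*{ess\,sup}_zP(X\in J_a\mid Z=z)>K$. Choose sets $C_a$ of positive probability with
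$$M'=\sum_aP(X\in J_a\mid Z\in C_a)>K .$$
Split each cell of the partition generated by the $C_a$ into $r$ parts of equal probability. Given $(X,Z)$, let $Y$ be uniform on $[(l-1)/r,l/r)$ when $Z$ lies in an $l$th part. The left side of (3) is then at least $rM'$, which exceeds $Kr+m-1$ for large $r$. □
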